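# A Short Proof That Optimally Exploiting Quantal Opponents Is NP-Hard in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantal opponent prefers better actions but does not always choose them. Milec, Černý, Lisý and An showed that optimal commitment against such an opponent is NP-hard in two-player extensive-form games with perfect recall. Their theorem covers zero-sum games with a logit opponent and general-sum games with any quantal opponent. We give a simpler proof of the whole theorem. In particular, (1) both cases follow from one three-move game and one inequality, without auxiliary gadgets; (2) for a fixed opponent model, all numbers in the game are polynomially bounded, so the hardness is strong; and (3) the same game shows that, in zero-sum games, it is NP-hard even to select the Nash strategy that earns the most against a logit opponent.

## 1 Introduction

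Extensive-form games describe interactions in which players move in sequence and hold private information. When such a game has two players, is zero-sum and has perfect recall, linear programming finds an optimal strategy against a rational opponent. Human opponents make mistakes, however, and a player who anticipates them can earn more. The quantal response model (McKelvey and Palfrey 1995, 1998) describes these mistakes by making costlier ones less likely. An optimal commitment against this model is called a Quantal Stackelberg Equilibrium (QSE).

Against a rational follower, optimal commitment is NP-hard in general-sum Bayesian games (Conitzer and Sandholm 2006) and extensive-form games (Letchford and Conitzer 2010). It remains hard when the follower merely accepts or rejects evidence presented by the leader (Hoefer, Manurangsi and Psomas 2020). For quantal followers, Černý et al. (2021) prove that the extensive-form problem is NP-hard in general. The work closest to ours is that of Milec et al. (2021), whose Theorem 4 includes zero-sum games. Our aim is **a short and complete proof of both parts of that theorem.**

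Milec et al. reduce from the partition problem, using two subtrees per item. One rewards a balanced partition. The other keeps the leader from splitting the item evenly, by embedding an auxiliary game with two symmetric, non-uniform optimal commitments. The zero-sum case therefore depends on the global maxima of a non-concave transcendental function, which are exhibited in a plot. The general-sum case uses a different auxiliary game.

We keep their plan of finding a payoff bound that is attained exactly on solvable instances, but we reduce from exact cover. The covering constraints then say only that the leader's probabilities sum to one, so they need no gadget. Integrality follows because a function of one variable lies below its chord.

Two ingredients are classical. Drawing an incident pair and showing one half to each player is the clause–variable construction (Fortnow, Rompel and Sipser 1994; see also Chu and Halpern 2001). Forcing integrality by maximizing a convex function goes back at least to Sahni (1974).

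The paper offers the following. **1)** We prove both parts of the theorem with one game tree, using no analysis beyond the sign of one second derivative. **2)** We deduce strong NP-hardness, and hardness of selecting the best Nash strategy against a logit opponent. **3)** For completeness, we shorten the proof of the other hardness result of Milec et al., on Quantal Nash Equilibria. There we keep their reduction and substitute a standard estimate.

## 2 Background

We use the model of Milec et al. and recall only what the proofs need.

### Two-player extensive-form games

An extensive-form game (EFG) is a finite tree whose inner nodes belong to the leader $\vartriangle$, the follower $\triangledown$, or chance. Its leaves carry utilities $u_\vartriangle$ and $u_\triangledown$, and it is *zero-sum* if these sum to zero at every leaf. Each player's nodes are partitioned into *information sets*, and a *strategy* gives a distribution over actions in each of them. The game has *perfect recall* if no player forgets an earlier observation or action.

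The *counterfactual value* $v(I,a)$ of a follower's action $a$ in an information set $I$ is a sum over the nodes $h\in I$. Each term is the probability that chance and the leader play to $h$, multiplied by the follower's expected utility after playing $a$ at $h$. In our games the follower moves only once, so

$$v(I,a)=\Pr[I]\cdot \mathbb E[u_\triangledown\mid I,a].$$

### Quantal response and equilibria

**Definition 1.** A map $QR$ from leader strategies to follower strategies is a *quantal response function* if, in each information set, actions of equal value receive equal probability and an action of higher value receives higher probability.

This is the property that Milec et al. use in their proof. We require neither continuity nor computability. The property holds whenever $a$ is played with probability proportional to $q(v(I,a))$ for a positive, strictly increasing *generator* $q$. The *logit* response with parameter $\lambda>0$ has the generator $q(x)=e^{\lambda x}$. One may instead ask only that an action's probability grow with its own value. Proposition 3 covers that reading.

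**Definition 2.** A leader strategy $\sigma$ is a *Quantal Stackelberg Equilibrium* (QSE) if it maximizes $u_\vartriangle(\sigma,QR(\sigma))$. A profile $(\sigma,QR(\sigma))$ is a *Quantal Nash Equilibrium* (QNE) if $\sigma$ is a best response to $QR(\sigma)$.

In normal-form games, the same definitions apply with expected utilities as the values.

## 3 Hardness of One-Sided Quantal Equilibria

This section states the results and explains the main idea. The complete proofs are in the appendix.

### Quantal Stackelberg equilibria in extensive-form games

**Theorem 1** (Milec et al. 2021, Theorem 4). *It is NP-hard to compute a QSE of a two-player imperfect-information EFG with perfect recall in each of the following settings:*

1. *zero-sum games, against the logit response with any fixed $\lambda>0$;*
2. *general-sum games, against any fixed quantal response function.*

*Proof (Sketch).* Given a family of triples, chance draws a triple $S$ and an element $e\in S$. The leader sees $e$ and tries to name $S$. The follower sees $S$ and calls or folds. Let $y_S$ be the probability that the leader is right, given $S$. The sum of the $y_S$ is the same for all strategies, and the strategies with every $y_S\in\{0,1\}$ are precisely the exact covers.

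In both settings, the leader's payoff given $S$ is at most an affine function of $y_S$, with equality exactly at $0$ and $1$. Hence, if an exact cover exists, every QSE is one. ∎

The reduction uses one uniform chance move and integer payoffs of polynomial magnitude. Both problems are therefore strongly NP-hard, which a reduction from the partition problem does not show.

In our zero-sum game the leader's payoff is never negative, and the follower can hold it to zero by always folding. Every leader strategy is thus a Nash equilibrium strategy, which gives the following.

**Corollary 2.** *Fix $\lambda>0$. In two-player zero-sum EFGs with perfect recall, it is NP-hard to find, among the leader's Nash equilibrium strategies, one that earns the most against the logit response.*

Milec et al. remark that their general-sum argument extends to a rational follower without relying on a tie-breaking rule. Ours does too, after a change in the follower's payoffs. The same change handles responses that are biased or only weakly monotone.

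**Proposition 3.** *Part 2 of Theorem 1 also holds against each of the following followers:*

*(a) a best-responding follower with an arbitrary tie-breaking rule;*

*(b) a follower who, facing two actions of values $v$ and $w$, plays the first with probability $p(v,w)$, where $p$ is fixed and $p(\cdot,\gamma)$ is nondecreasing and nonconstant for some rational $\gamma$.*

Some dependence on the values is needed, since a follower with a fixed strategy leaves the leader an ordinary best-response problem.

### Quantal Nash equilibria in normal-form games

The next result is independent of Theorem 1. It holds because a logit response is almost a best response when the stakes are high.

**Theorem 4** (Milec et al. 2021, Theorem 1). *Against the logit response with any fixed $\lambda>0$, it is PPAD-hard to compute a QNE of a two-player general-sum normal-form game.*

## 4 Conclusion

Optimal commitment against a quantal opponent is already NP-hard when each player moves once and the follower has two actions. In general-sum games, it suffices that the follower plays the worse action less often. In zero-sum games with a logit follower, it suffices that the expected loss from a dominated action is strictly convex in its cost once that cost is large.

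## Appendix A: Proofs

### Proof of Theorem 1

An instance of Exact Cover by 3-Sets consists of an $n$-element set $U$ and a family $\mathcal F$ of $m$ three-element subsets of $U$. It is NP-complete to decide whether some subfamily partitions $U$ (Garey and Johnson 1979, problem SP2). We assume that every element lies in some set, as otherwise the answer is no.

The game has three moves.

1. Chance draws $S\in\mathcal F$ and $e\in S$, uniformly among the $3m$ such pairs.
2. The leader sees only $e$ and names a set $T\in\mathcal F$ containing $e$.
3. The follower sees only $S$ and either *calls* or *folds*.

The payoffs $(u_\vartriangle,u_\triangledown)$ are as follows, with $K=m\lceil 3/\lambda\rceil$.

| | call, $T=S$ | call, $T\ne S$ | fold |
|---|:-:|:-:|:-:|
| Zero-sum | $(2K,-2K)$ | $(K,-K)$ | $(0,0)$ |
| General-sum | $(1,0)$ | $(0,-1)$ | $(0,0)$ |

The tree has at most $6m^2$ leaves. It has perfect recall because each player moves once.

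Let $\sigma(e,S)$ be the probability that the leader names $S$ on seeing $e$, and put

$$y_S=\Pr[T=S\mid S]=\frac13\sum_{e\in S}\sigma(e,S).$$

The probabilities at each element sum to one, so $\sum_S y_S=n/3$ for every $\sigma$.

Let $g_S$ be the leader's expected payoff against $QR(\sigma)$, given that $S$ is drawn. In each setting we find numbers $a$ and $b$, independent of $S$ and $\sigma$, such that

$$g_S\le a+b\,y_S,\qquad\text{with equality if and only if } y_S\in\{0,1\}. \tag{1}$$

**Zero-sum games.** Each $S$ is drawn with probability $1/m$, so calling has value $-K(1+y_S)/m$, while folding has value $0$. Put $t=\lambda K(1+y_S)/m$, and note that $t\ge3$. The follower calls with probability $1/(1+e^t)$, so

$$g_S=\frac m\lambda\, r(t),\qquad\text{where } r(t)=\frac{t}{1+e^t}.$$

For $t\ge3$ we have $(t-2)e^t\ge e^t>t+2$, and therefore

$$r''(t)=\frac{e^t\big((t-2)e^t-(t+2)\big)}{(1+e^t)^3}>0 .$$

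Thus $g_S$ is a strictly convex function of $y_S\in[0,1]$, and it is the same function for every $S$. Taking $a+by$ to be its chord over $[0,1]$ gives (1).

**General-sum games.** Calling has value $-(1-y_S)/m$, while folding has value $0$. The probability $p_S$ of calling therefore equals $1/2$ if $y_S=1$, and is less than $1/2$ otherwise. Since $g_S=p_Sy_S$, we obtain (1) with $a=0$ and $b=1/2$.

**Recovering the cover.** Averaging (1) over $S$ gives

$$u_\vartriangle(\sigma,QR(\sigma))\le a+\frac{bn}{3m},$$

with equality if and only if every $y_S$ is $0$ or $1$. The right-hand side does not depend on $\sigma$.

Suppose that an exact cover exists. The strategy that always names the member of the cover containing $e$ has $y_S=1$ on the cover and $y_S=0$ elsewhere, so it attains the bound. Hence a QSE exists, and every QSE has all $y_S\in\{0,1\}$.

In such a strategy, a set that is ever named has $y_S=1$, so it is named with certainty at all three of its elements. The strategy is therefore pure, and the named sets are pairwise disjoint. They cover $U$, because at each element the leader names a set containing it.

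To decide the instance, run a QSE algorithm on the game for its time bound and check whether the sets named by its output partition $U$. If an exact cover exists, the check succeeds. If none exists, no output can pass it. ∎

### Proof of Proposition 3

In both cases there are rationals $\alpha<\beta$ and $\gamma$, and a real $c$, with the following property. When folding has value $\gamma$ and calling has value $v\le\beta$, the probability of calling is at most $c$. It equals $c$ if $v=\beta$, and is less than $c$ if $v\le\alpha$.

In case (a), take $(\alpha,\beta,\gamma,c)=(-1,1,0,1)$. In case (b), list calling first, choose rationals $\alpha<\beta$ with $p(\alpha,\gamma)<p(\beta,\gamma)$, and set $c=p(\beta,\gamma)$.

Use the general-sum game above, changing only the follower's payoffs. The follower now receives $m\gamma$ for folding, $m\beta$ for calling when $T=S$, and $m(6\alpha-5\beta)$ for calling when $T\ne S$. Folding then has value $\gamma$, and calling has value

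$$\beta-6(1-y_S)(\beta-\alpha).$$

Consequently $g_S\le c\,y_S$, with equality for $y_S\in\{0,1\}$ and strict inequality for $0<y_S\le5/6$.

If an exact cover exists, it attains the averaged bound $cn/(3m)$. In every optimal strategy, each set $S$ that is ever named must then have $y_S>5/6$. For each $e\in S$ this gives $\sigma(e,S)\ge3y_S-2>1/2$, so two named sets cannot share an element. The named sets again partition $U$, and the instance is decided as before. ∎

### Proof of Theorem 4

A profile is an $\varepsilon$-Nash equilibrium if neither player can gain more than $\varepsilon$ by deviating. It is PPAD-hard to find a $(1/n)$-Nash equilibrium of an $n\times n$ game with payoffs in $[0,1]$ (Chen, Deng and Teng 2009).

Given such a game, multiply the follower's payoffs by $M=n^2\lceil2/\lambda\rceil$ and take a QNE of the result. The leader plays a best response. Let $d_j\ge0$ be the amount by which the follower's action $j$ falls short of a best response, in the original units. This action has probability at most $e^{-\lambda Md_j}$. Since $xe^{-x}\le1$, the follower can gain at most

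$$\sum_{j=1}^n d_je^{-\lambda Md_j}\le\frac{n}{\lambda M}\le\frac1{2n}.$$

The QNE is thus a $1/(2n)$-Nash equilibrium of the original game. Replacing each strategy by a rational one within $\ell_1$-distance $1/(6n)$ changes the gain from any deviation by at most $1/(2n)$, so it yields a $(1/n)$-Nash equilibrium. ∎
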